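\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\B}{{\cal B}}
\newcommand{\A}{{\cal A}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\xb}{{\bar x}}
\newcommand{\yba}{{\bar y^\ast}}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\mult}{\mathrm{mult}\,}
\newcommand{\SKKT}{S_{\rm KKT}}
\newcommand{\tH}{\widetilde H_*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\title{Bounds of optimal order for the number of isolated KKT-points under the Aubin property in composite optimization}
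\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gfrerer and Outrata proved that the Aubin property of the KKT-mapping in composite optimization forces local uniqueness if the second-order forms given by the quadratic bundle are nonnegative. We study what remains when these forms are only bounded below by $-r\norm{\cdot}^2$. Consider problems in $n\ge2$ variables whose KKT-mapping is locally finite-valued and has the Aubin property with a constant $\kappa$ such that $r\kappa<\rho$, where $\rho>1$. We show that the largest possible number of nearby KKT-points lies between $(c\rho)^{(n-1)/2}$ and $(C\rho)^{(n-1)/2}$, with absolute constants $c,C>0$. For the lower bound, one negative eigenvalue in each form suffices. We also compute this number exactly for $n=2$, and show that in every dimension it equals one precisely for $\rho\le5/3$. Finally, a problem attaining the lower bound can share its quadratic bundle and its limiting coderivative with a problem whose KKT-points are locally unique.
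\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{EqP}
\min\ \varphi(x):=f(x)+g(F(x)),
\end{equation}
in which $f:\R^n\to\R$ and $F:\R^n\to\R^m$ are of class $C^2$ and $g:\R^m\to\R\cup\{\infty\}$ is proper, convex and lower semicontinuous. With the Lagrangian ${\cal L}(x,y^*):=f(x)+\skalp{y^*,F(x)}$, the KKT-mapping for canonical perturbations is
\[\SKKT(a^*,b):=\{(x,y^*)\mv \nabla_x{\cal L}(x,y^*)=a^*,\ y^*\in\partial g(F(x)+b)\}.\]
We fix $(\xb,\yba)\in\SKKT(0,0)$. All local properties of $\SKKT$ refer to this point of its graph.

The Aubin property lets KKT-points follow the parameters at a linear rate, but it does not say how many of them there are. Over polyhedral sets it implies local uniqueness \cite{DR}. In general it does not, as shown by a piecewise quadratic function in \cite[Example BE.4]{KK}. Ma and Sun proved uniqueness over $C^2$-cone reducible sets and gave semialgebraic examples with any prescribed number of branches; see the account in \cite{OM}. For definable prox-regular functions, Ouyang and Milzarek \cite{OM} characterize uniqueness by an Euler characteristic.

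For arbitrary convex $g$, Gfrerer and Outrata \cite[Theorem 4.8]{GO} derive uniqueness from the Aubin property and the case $r=0$ of the condition
\begin{equation}\label{EqR}
\skalp{\xi,\nabla^2_{xx}{\cal L}(\xb,\yba)\xi}+2q(\nabla F(\xb)\xi)\ge-r\norm{\xi}^2\quad\forall\xi\in\R^n,\ \forall q\in{\rm quad\,}g(F(\xb),\yba),
\end{equation}
where ${\rm quad\,}g$ is the quadratic bundle. Our aim is to find out how far this theorem extends to $r>0$. The relevant quantity is the product $r\kappa$, where $\kappa$ is the constant in the Aubin property. For subgradient mappings, the range $r\kappa<1$ was treated in \cite{DMN}.

\begin{definition}
The {\em multiplicity} $\mult\SKKT$ is the least $k\in\mathbb N\cup\{\infty\}$ such that all values of some graphical localization of $\SKKT$ have at most $k$ elements. For $n\ge2$ and $\rho>1$, let $N(n,\rho)$ be the supremum of $\mult\SKKT$ over all problems \eqref{EqP} in $n$ variables, with arbitrary $m$, such that
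\begin{enumerate}
\item[(a)] $\SKKT$ has the Aubin property with a constant $\kappa>0$,
\item[(b)] \eqref{EqR} holds with some $r\ge0$ satisfying $r\kappa<\rho$,
\item[(c)] some graphical localization of $\SKKT$ is finite-valued.
\end{enumerate}
\end{definition}

Condition (c) follows from (a) when $g$ is twice epi-differentiable, see Remark \ref{RemFinite}. Our main result, Theorem \ref{ThMain}, states that
\[\big(\sqrt\rho/1000\big)^{n-1}\le N(n,\rho)\le\big(2000\sqrt\rho\big)^{n-1}.\]
We have not optimized the two constants. The same arguments give $N(2,\rho)$ exactly, as well as the range $\rho\le5/3$ in which $N(n,\rho)=1$. Theorem \ref{ThTwins} shows that the quadratic bundle and the limiting coderivative of $\partial g$ together do not determine the multiplicity.

For comparison, consider a Lipschitz mapping whose Jacobians have positive determinant and singular values in $[1,\Lambda]$. Comparing areas on small spheres bounds its multiplicity by $\Lambda^{n-1}$, and planar winding maps attain this bound for integer $\Lambda$. The sharp range of local injectivity is $\Lambda<2$, cf.\ \cite{KLT}. Thus the variational structure halves the exponent. On the other hand, products of planar examples reach only the order $\rho^{\lfloor n/2\rfloor/2}$. We close the gap by a modification of an indefinite quadratic form which is supported in a thin cone and creates an additional solution.

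The upper bound uses Moreau envelopes and the local degree, as does \cite{OM}. Critical groups were applied to quasiregular gradient mappings by Guerra and Tione \cite{GT}. Estimating the rank of an inclusion by a covering is a device known from Gromov's work on Betti numbers \cite{Gr}.

Section 2 collects the results that we quote. Section 3 reduces the upper bounds to a question about subsets of a sphere and answers it. Section 4 contains the constructions and the main theorems.

As to notation, $\B(x,s)$ is the closed Euclidean ball and $\Sph$ is the unit sphere of $\R^n$ with its angular distance. For $E\subset\Sph$, the set $E^\vartheta$ consists of the points of $\Sph$ at distance less than $\vartheta$ from $E$. Homology is singular with rational coefficients. By $\tH$ we mean the direct sum of all reduced groups, with $\widetilde H_{-1}(\emptyset)=\mathbb Q$. For $\rho>1$ we put
\[\theta_\rho:=\arcsin\sqrt{2/(1+\rho)}\in(0,\pi/2).\]

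\section{Preliminaries}
\subsection{The Aubin property and quadratic bundles}
A mapping $S$ has the {\em Aubin property} with constant $\kappa$ around $(\bar p,\bar z)\in\gph S$ if there is a neighborhood ${\cal Z}$ of $\bar z$ such that $S(p)\cap{\cal Z}\subset S(p')+\B(0,\kappa\norm{p-p'})$ for all $p,p'$ near $\bar p$. If this holds for all $p,p'$ with ${\cal Z}$ the whole space, we call $S$ {\em $\kappa$-Lipschitzian}.

The {\em quadratic bundle} ${\rm quad\,}g(y,y^*)$, introduced in \cite{Ro}, consists of the epi-limits of generalized quadratic forms $\frac12{\rm d}^2g(y_k,y_k^*)$ taken at points $(y_k,y_k^*)\to(y,y^*)$ of generalized twice differentiability. If $\nabla g$ exists and is Lipschitz, it consists of the forms $\frac12\skalp{\cdot,A\cdot}$ with $A$ in the B-differential $\overline\nabla(\nabla g)(y)$, the set of limits of Hessians at nearby points, cf.\ \cite{GO22}. The {\em second-order qualification condition} (SOQC) requires
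\[\ker\nabla F(\xb)^T\cap({\rm dom\,}q)^\perp=\{0\}\quad\forall q\in{\rm quad\,}g(F(\xb),\yba).\]
It does not involve $f$.

\begin{theorem}[{\cite[Proposition 4.2, Theorem 4.8 and its proof]{GO}}]\label{ThGO}
The Aubin property of $\SKKT$ implies SOQC. If SOQC holds and the left-hand side of \eqref{EqR} is positive for all $q$ and all $\xi\ne0$, then $\SKKT$ has a single-valued Lipschitzian localization. In this case there is $\delta>0$ such that, for $(a^*,b)$ near $0$, its $x$-component minimizes $f(x)-\skalp{a^*,x}+g(F(x)+b)$ over $\B(\xb,\delta)$.
\end{theorem}

\subsection{The local degree}
Let $T$ be a continuous mapping from a domain in $\R^d$, $d\ge2$, to $\R^d$. If $w$ is isolated in $T^{-1}(T(w))$, we denote by $\ind(T,w)$ the local Brouwer degree. If every point is isolated in this sense, $T$ is called {\em discrete}.

\begin{theorem}\label{ThDeg}
\begin{enumerate}
\item[(i)] (\v Cernavski\u\i, V\"ais\"al\"a \cite{Va}) If $T$ is discrete and open, then all numbers $\ind(T,w)$ are nonzero and have the same sign. Hence each point near $T(w)$ has at most $|\ind(T,w)|$ preimages near $w$.
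\item[(ii)] (Reshetnyak; Martio and V\"ais\"al\"a \cite{MV}) Let $T$ be Lipschitz. Suppose that, almost everywhere, $\det\nabla T$ has a fixed sign and $\norm{(\nabla T)^{-1}}\le\kappa$. Then $T$ is discrete and open, and $T(\B(w,\kappa s))\supset\B(T(w),s)$ whenever $\B(w,\kappa s)$ lies in the domain.
\item[(iii)] (Poincar\'e--Hopf formula, see \cite{LLL}) Let $0$ be an isolated critical point of a $C^{1,1}$ function $u$ with $u(0)=0$, and let $Y$ be the intersection of $\{u\ge0\}$ with a small open ball around $0$. Then $H_*(Y,Y\setminus\{0\})$ has finite dimension and Euler characteristic $\ind(-\nabla u,0)$.
\end{enumerate}
\end{theorem}

\section{On the multiplicity of a KKT-point}
The following hypothesis is in force in this section.

\begin{assumption}\label{Ass}
Conditions (a), (b) and (c) hold for some $n\ge2$ and $\rho>1$. We normalize $\xb=0$ and $\varphi(0)=0$.
\end{assumption}

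\begin{remark}\label{RemFinite}
The KKT-points for $(a^*,b)$ correspond to the preimages of $(a^*,b)$ under
\[(x,z)\mapsto\big(\nabla_x{\cal L}(x,z-{\rm prox}_g(z)),\ {\rm prox}_g(z)-F(x)\big).\]
If $g$ is twice epi-differentiable at all points of $\gph\partial g$ near $(F(\xb),\yba)$, this locally Lipschitz mapping is directionally differentiable near the reference point, cf.\ \cite[Theorem 13.40]{RW}. Under (a) it is also metrically regular. Such mappings have isolated preimages by Fusek's theorem \cite{Fu}, and so (c) holds. This applies in particular to semialgebraic $g$.
\end{remark}

We first pass from $\SKKT$ to two smooth functions.

\begin{lemma}\label{LemEnv}
There are $C^{1,1}$ functions $u,v$ on a neighborhood of $0\in\R^n$, both vanishing at $0$ together with their gradients, and constants $c,\mu,\Lambda>0$ with $\sin^2\theta_\rho<\mu/\Lambda<1$, such that
\begin{align}
&u(w)\ge v(z)-\tfrac\Lambda2\norm{w-z}^2,\quad\mbox{with equality if }z=w+\nabla u(w)/\Lambda,\label{EqE1}\\
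&\norm{\nabla v(z)}^2\ge2\mu v(z),\qquad\norm{\nabla u(w)}\ge c\norm w\label{EqE2}
\end{align}
for all $w,z$ near $0$, and $\mult\SKKT\le|\ind(\nabla u,0)|$.
\end{lemma}
\begin{proof}
Choose $r'>r$ and $\kappa'>\kappa$ with $1<r'\kappa'<\rho$. Put
\[\lambda:=1/\kappa',\qquad\nu_1:=r'-\lambda>0,\qquad\psi:=\varphi+\tfrac\lambda2\norm\cdot^2.\]
To a point $(a^*,b,x,y^*)\in\gph\SKKT$ we attach the vector $p:=a^*+\lambda x$.

{\bf Envelopes.} Let $\nu\ge\nu_1$. Since $\lambda+\nu>r$, Theorem \ref{ThGO} applies with $f+\frac{\lambda+\nu}2\norm\cdot^2$ in place of $f$. The pair $(x,y^*)$ is a KKT-point of this new problem for the parameter $(\nu w,b)$, where $w:=x+p/\nu$. Hence $(w,b)$ is a bi-Lipschitz chart of $\gph\SKKT$ near the reference point. For $b=0$ and small $\delta$ we have
\begin{equation}\label{EqEnv}
u_\nu(w):=\min_{\norm{x'}\le\delta}\big\{\psi(x')+\tfrac\nu2\norm{x'-w}^2\big\}=\psi(x)+\frac{\norm p^2}{2\nu}.
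\end{equation}
This gives $u_\nu(w')\le u_\nu(w)+\skalp{p,w'-w}+\frac\nu2\norm{w'-w}^2$. Exchanging $w$ and $w'$ and using that $p$ is a Lipschitz function of $w$, we see that $u_\nu$ is $C^{1,1}$ and $\nabla u_\nu(w)=p$.

By (c), $(\xb,\yba)$ is isolated in $\SKKT(0,0)$. Therefore (a) yields, for $b=0$ and near the reference point,
\begin{equation}\label{EqIso}
\norm x\le\kappa\norm{a^*},\qquad\norm{a^*+t\lambda x}\ge(1-\kappa\lambda)\norm{a^*}\quad(0\le t\le1).
\end{equation}
In particular $\norm w=O(\norm p)$, which is the second inequality in \eqref{EqE2} for each $u_\nu$.

{\bf The degree.} The mapping $\Theta(w,b):=(a^*(w,b),b)$ is open near $0$ by (a) and discrete by (c). Hence $\mult\SKKT\le|\ind(\Theta,0)|$ by Theorem \ref{ThDeg}(i). The homotopy $(a^*(w,tb),b)$ shows that $\ind(\Theta,0)=\ind(a^*(\cdot,0),0)$. By \eqref{EqIso}, the latter equals $\ind(\nabla u_\nu,0)$.

{\bf A gradient inequality.} We claim that
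\[G:=\frac{\norm p^2}{4\lambda}-\psi(x)\ge0\]
at all points of $\gph\SKKT$ with $b=0$ that are close to the reference point. By \eqref{EqEnv}, the increments between two such points satisfy $\Delta\psi=\skalp{p,\Delta x}+O(\norm{\Delta x}^2+\norm{\Delta p}^2)$. Given one such point and $t\in(0,1)$, condition (a) provides another with $\Delta a^*=-tp$ and $\norm{(\Delta x,\Delta y^*)}\le\kappa t\norm p$. Then $\Delta p=-tp+\lambda\Delta x$, so that
\begin{align*}
\norm{p+\Delta p}&\le\big(1-t(1-\kappa\lambda)\big)\norm p,\\
\Delta G&=-\frac t{2\lambda}\norm p^2-\frac12\skalp{p,\Delta x}+O(t^2\norm p^2)\le-\frac t2(\kappa'-\kappa)\norm p^2+O(t^2\norm p^2).
\end{align*}
Fix $t$ so small that $\Delta G\le0$, and iterate. The vectors $p$ decay geometrically. Hence the total displacement is $O(\norm p)$, the iterates stay in the neighborhood under consideration, and they converge to the reference point. Along them $G$ does not increase and tends to $0$. This proves the claim.

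Put $v:=u_{\nu_1}$ and $1/\mu:=1/(2\lambda)+1/\nu_1$. The claim and \eqref{EqEnv} give the first inequality in \eqref{EqE2}. Moreover
\[\mu/\nu_1=2/(1+r'\kappa')\in(\sin^2\theta_\rho,1).\]
Put $u:=u_{\nu_2}$ and $1/\Lambda:=1/\nu_1-1/\nu_2$, where $\nu_2>\nu_1$ is so large that $\mu/\Lambda>\sin^2\theta_\rho$. We use the same $\delta$ for both envelopes. The inequality in \eqref{EqE1} follows from $\nu_1\norm{x'-z}^2\le\nu_2\norm{x'-w}^2+\Lambda\norm{w-z}^2$. If $w=x+p/\nu_2$, then $w+p/\Lambda=x+p/\nu_1$, and equality follows from \eqref{EqEnv}.
\end{proof}

For a compact set $E\subset\Sph$ and $0<\vartheta<\pi/2$, let $\beta(E,\vartheta)$ be the rank of the map $\tH(E)\to\tH(E^\vartheta)$ induced by inclusion. The next result explains the square root: the homology responsible for the multiplicity survives a thickening by an angle of order $\rho^{-1/2}$.

\begin{proposition}\label{PropRed}
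There are $\vartheta\in(\theta_\rho,\pi/2)$ and a compact set $E\subset\Sph$ with $\mult\SKKT\le\beta(E,\vartheta)$.
\end{proposition}
\begin{proof}
Take $u,v$ from Lemma \ref{LemEnv}. Let $Y$ be the intersection of $\{u\ge0\}$ with a small open ball on which \eqref{EqE1} and \eqref{EqE2} hold, and put $C:=H_*(Y,Y\setminus\{0\})$. By Theorem \ref{ThDeg}(iii), $\mult\SKKT\le\dim C$. Choose angles $\theta_\rho<\vartheta<\vartheta'<\pi/2$ such that $\sigma:=\sin\vartheta'$ satisfies $\sigma^2<\mu/\Lambda$. Below, $s>0$ is fixed and sufficiently small.

{\bf Step 1.} {\em The set $Y\cap\B(0,2s)$ is contractible in $Y$.}

We use the retraction of \L ojasiewicz. By \eqref{EqE2}, $\norm{\nabla u}^2\ge c'|u|$ for some $c'>0$. Put $u^-:=\max\{-u,0\}$ and consider the flow $\dot w=u^-(w)\nabla u(w)$. Along it, $\frac d{dt}u^-\le-c'(u^-)^2$, so $u^-(w(t))\le1/(c't)$. The length of a trajectory after time $t$ is at most $2\sqrt{u^-(w(t))/c'}$.

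Hence the flow converges uniformly on $\B(0,2s)$ to a continuous mapping $\Pi$ with values in $Y$, and $\Pi$ fixes the points of $Y$. The required contraction is $(w,t)\mapsto\Pi(tw)$.

{\bf Step 2.} Put
\[A:=\{z\mv\norm z=s,\ 2v(z)\ge\Lambda\sigma^2s^2\}.\]
{\em For every small $\eta>0$, each class in $C$ is represented by a chain in $Y\cap\B(0,2s)$ whose boundary lies in the closed $\eta$-neighborhood $A_\eta$ of $A$.}

By excision, we may start from a relative cycle that lies arbitrarily close to $0$. By \eqref{EqE1}, the points $w_t:=w+t\nabla u(w)/\Lambda$, $0\le t\le1$, satisfy
\[v(w_1)=u(w)+\frac{\norm{\nabla u(w)}^2}{2\Lambda},\qquad u(w_t)\ge u(w)+\big(1-(1-t)^2\big)\frac{\norm{\nabla u(w)}^2}{2\Lambda}.\]
This homotopy therefore preserves the pair $(Y,Y\setminus\{0\})$ near $0$. It yields a representative in $\B(0,\epsilon)$ with boundary in $\{v>0\}$, where $\epsilon>0$ is as small as we wish.

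Move this boundary along the unit-speed gradient flow of $v$ until it reaches the level $s^2+\max_{\B(0,s)}v$. By \eqref{EqE2}, $\sqrt{2v}$ increases at a rate of at least $\sqrt\mu$. So the level is reached after a time $O(s)$, which depends continuously on the initial point. Since $u\ge v$, the trajectories stay in $Y\setminus\{0\}$. Whenever a trajectory meets the sphere $\norm z=s$, it has covered a length of at least $s-\epsilon$, so that $2v(z)\ge\mu(s-\epsilon)^2$. For small $\epsilon$ this implies $z\in A$.

After adding the chain swept out by the flow, we have a representative whose boundary misses $\B(0,s)$ and whose support meets the sphere $\norm z=s$ only in $A$. Subdivide it into simplices of diameter less than $\eta$ and discard those that miss $\B(0,s)$. This does not change its class. Each simplex in the new boundary is a face of a simplex that meets the sphere, and hence it lies in $A_\eta$.

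{\bf Step 3.} Let $Z$ be the union of the open balls of radius $\sigma s$ with centers in $A$. By \eqref{EqE1}, $Z\subset\{u>0\}\cap\B(0,2s)$. Represent a basis of $C$ as in Step 2, with $\eta<\sigma s$.

The boundaries of these chains, taken in the augmented chain complex, are linearly independent in $\tH(Z)$. Indeed, suppose a linear combination of them bounds in $Z$. Then the corresponding class of $C$ is represented by a reduced cycle in $Y\cap\B(0,2s)$, and it vanishes by Step 1.

If a ray from the origin meets one of the balls forming $Z$, it does so in an interval of radii whose endpoints have product $s^2(1-\sigma^2)$. This interval contains $s\sqrt{1-\sigma^2}$. Consequently, radial projection is a homotopy equivalence from $Z$ onto $(A/s)^{\vartheta'}$.

Let $E$ be the radial projection of $A_\eta$. For small $\eta$ we have $E^\vartheta\subset(A/s)^{\vartheta'}$. The projected boundaries are thus cycles in $E$ that are independent in $\tH(E^\vartheta)$. Hence $\dim C\le\beta(E,\vartheta)$.
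\end{proof}

It remains to estimate $\beta$. The proof of part (iii) below is in the spirit of Pannwitz's theorem on alternating secants of linked curves \cite{Pa}. Related distance bounds for linked sets in spheres appear in \cite{Ge}.

\begin{lemma}\label{LemSph}
Let $E\subset\Sph$ be compact and $0<\vartheta<\pi/2$.
\begin{enumerate}
\item[(i)] $\beta(E,\vartheta)\le(2000/\sin\vartheta)^{n-1}$.
\item[(ii)] If $n=2$, then $\beta(E,\vartheta)\le\lfloor\pi/\vartheta\rfloor-1$.
\item[(iii)] If $\vartheta>\pi/3$, then $\beta(E,\vartheta)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $E=\emptyset$ or $E^\vartheta=\Sph$, then $\beta\le1$ and all assertions hold. We exclude these cases.

{\bf (i)} Take a grid of closed cubes of diameter $h:=\frac12\sin\vartheta$, and let $X$ be the union of the cubes meeting $E$. Radial projection maps $X$ into $E^\vartheta$ and fixes $E$. So $\beta$ is at most $\dim\tH(X)$, and thus at most the number of cells of $X$.

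Each cube has $3^n$ faces, including itself, and volume $(h/\sqrt n)^n$. The cubes lie in a shell of volume at most $2hn\omega_n(1+h)^{n-1}$, where $\omega_n\le(2\pi e/n)^{n/2}$ is the volume of the unit ball. Therefore
\[\beta\le2n\,(3\sqrt{2\pi e})^n\,(3/\sin\vartheta)^{n-1}.\]
It remains to note that $2n\le4^{n-1}$ and $(3\sqrt{2\pi e})^n\le154^{n-1}$ for $n\ge2$.

{\bf (ii)} The set $E^\vartheta$ is a disjoint union of open arcs of length at least $2\vartheta$.

{\bf (iii)} Choose subcomplexes $A_+\supset E$ and $A_-\supset\Sph\setminus E^\vartheta$ of a fine triangulation, at distance greater than $\pi/3$ from each other. Put $V_\pm:=\Sph\setminus A_\mp$. By the naturality of Alexander duality, the two maps $\tH(A_\pm)\to\tH(V_\pm)$ have the same rank $k$. Since $E\subset A_+\subset V_+\subset E^\vartheta$, we have $\beta\le k$. Assume $k\ge1$.

Suppose that $a\in A_+$ and $-a\in A_-$. Then every point of $A_+$ has distance less than $2\pi/3$ from $a$, and the shortest arc joining it to $a$ lies in $V_+$. So $A_+$ is contractible in $V_+$, contrary to $k\ge1$.

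Consequently, any $a\in A_+$ and $b\in A_-$ are joined by a unique shortest arc, of length less than $\pi$. On the way from $a$ to $b$, no point of $A_-$ precedes a point of $A_+$. Otherwise the arc would consist of three pieces, each longer than $\pi/3$.

Hence the points $c$ of the arc with $[a,c]\subset V_+$ and $[c,b]\subset V_-$ form a nonempty interval. These conditions are open, so a partition of unity gives a continuous choice
\[c:A_+\times A_-\to W:=V_+\cap V_-.\]
As a map into $V_+$, $c$ is homotopic to $(a,b)\mapsto a$. As a map into $V_-$, it is homotopic to $(a,b)\mapsto b$.

For $\alpha_\pm\in\tH(A_\pm)$, the cross product $\alpha_+\times\alpha_-$ is annihilated by both projections. Thus $c_*(\alpha_+\times\alpha_-)$ lies in the kernel of $H_*(W)\to H_*(V_+)\oplus H_*(V_-)$. By the Mayer--Vietoris sequence of $\Sph=V_+\cup V_-$, this kernel has dimension at most one.

On the other hand, the composition of $c$ with the diagonal map $W\to V_+\times V_-$ is homotopic to the inclusion. By the K\"unneth formula, the images of the classes $\alpha_+\times\alpha_-$ under it span a space of dimension $k^2$. Hence $k^2\le1$.
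\end{proof}

\section{Problems with many KKT-points}
We first explain how a function yields a problem of the form \eqref{EqP}.

\begin{lemma}\label{LemReal}
Let $\Phi:\R^n\to\R$ and $r\ge0$ be such that $\Phi+\frac r2\norm\cdot^2$ is convex and $0\in\partial\Phi(0)$. Suppose that $\Sigma:=(\partial\Phi)^{-1}$ is $\kappa_0$-Lipschitzian and has discrete values. Given $\kappa>\kappa_0$, put
\begin{equation}\label{EqData}
f(x):=-\tfrac r2\norm x^2,\qquad F(x):=\tau x,\qquad g(y):=\Phi(y/\tau)+\tfrac r2\norm{y/\tau}^2,
\end{equation}
where $\tau$ is sufficiently large in terms of $r,\kappa_0,\kappa$. Then (a), (c) and \eqref{EqR} hold at $(\xb,\yba)=(0,0)$ with these $\kappa$ and $r$. Moreover, $\mult\SKKT$ equals the multiplicity of $\Sigma$ at $(0,0)$.
\end{lemma}
\begin{proof}
The elements of the quadratic bundle of a convex function are nonnegative, so \eqref{EqR} holds. The KKT-points are given by
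\[x=w-b/\tau,\qquad y^*=(a^*+rx)/\tau,\qquad w\in\Sigma(a^*-rb/\tau).\]
Hence $\SKKT$ is Lipschitzian with constant $\kappa_0+O(1/\tau)$. The other assertions follow from the same formulas.
\end{proof}

\begin{example}\label{ExPolygon}\rm
Let $k\ge3$, and let $d_1,\dots,d_k$ be the unit vectors pointing to the vertices of a regular polygon in $\R^2$, in counterclockwise order. Put $\chi:=\cos^2(\pi/k)$ and
\[r:=\frac{1+\chi}2,\qquad\kappa_0:=\frac2{1-\chi},\qquad\Phi(x):=\tfrac12\big(\max_i\skalp{d_i,x}\big)^2-\tfrac r2\norm x^2.\]
The graph of $\partial\Phi$ is a cycle of $2k$ two-dimensional cones, of two alternating types.

Where only the index $i$ is active, $a^*=(d_id_i^T-rI)x$. This matrix has the eigenvalues $1/\kappa_0$ and $-r\le-1/\kappa_0$.

On the ray through the unit bisector $m_i$ of $d_i$ and $d_{i+1}$, the subgradients fill a sector around $-m_i$. They satisfy $x=-\kappa_0\skalp{m_i,a^*}m_i$.

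Thus each cone is the graph, over a sector in the $a^*$-plane, of a linear map of norm $\kappa_0$. As we run through the cycle, $a^*$ turns clockwise throughout. It turns by $\pi-\pi/k$ from $d_i$ to $-m_i$, and by the same angle from $-m_i$ to $d_{i+1}$. The total angle is $2\pi(k-1)$.

It follows that $(\partial\Phi)^{-1}(a^*)$ has exactly $k-1$ elements for $a^*\ne0$. By lifting segments we see that $(\partial\Phi)^{-1}$ is $\kappa_0$-Lipschitzian. Finally, $2/(1+r\kappa_0)=\sin^2(\pi/k)$.
\end{example}

We come to the construction in arbitrary dimension. Write $w=(x,y)\in\R^{n-1}\times\R$ and $Q(w):=\norm x^2-y^2$. Define
\[B(s,t):=\begin{cases}\frac12s^2-t^2&\mbox{if }|t|\le s/2,\\ (\max\{s-|t|,0\})^2&\mbox{otherwise.}\end{cases}\]
Values and gradients match along $|t|=s/2$, so $B$ is $C^{1,1}$ on $\R^2$. For $M\ge8$ and a unit vector $d\in\R^{n-1}$, put
\[K:=4\sqrt M,\qquad\gamma(x):=M\skalp{d,x}-(M-4)\norm x,\qquad\Psi_d(w):=\tfrac12Q(w)-\tfrac12B(\gamma(x),Ky).\]
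The function $\Psi_d$ differs from $\frac12Q$ exactly on the open cone
\[{\cal C}_d:=\{(x,y)\mv K|y|<\gamma(x)\}.\]
It is positively homogeneous of degree two, and it is $C^{1,1}$ and piecewise smooth near every $w\ne0$. Hence its gradient is Lipschitz on $\R^n$.

\begin{lemma}\label{LemLens}
\begin{enumerate}
\item[(i)] ${\cal C}_d$ lies in the cone generated by $\B((d,0),3/\sqrt M)$.
\item[(ii)] Almost everywhere, $\nabla^2\Psi_d$ has one eigenvalue in $[-25M,-1]$ and $n-1$ eigenvalues in $[\frac13,25M]$.
\item[(iii)] Almost every $p\in\R^n$ has a preimage under $\nabla\Psi_d$ in ${\cal C}_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma(x)>0$, and put $\hat x:=x/\norm x$ and $s:=\gamma(\hat x)\in(0,4]$. Then $\skalp{d,\hat x}=1-(4-s)/M$. So on ${\cal C}_d$ we have $\norm{\hat x-d}^2<8/M$ and $y^2/\norm x^2<1/M$. This proves (i).

{\bf (ii)} For $\xi\in\R^{n-1}$, let $\xi^\perp$ denote its component orthogonal to $x$. Then
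\[\nabla\gamma=s\hat x+t\ \mbox{ with }t:=Md^\perp,\qquad\skalp{\xi,\nabla^2\gamma\,\xi}=-\frac{M-4}{\norm x}\norm{\xi^\perp}^2.\]
From $\norm t^2=M(4-s)(1+\skalp{d,\hat x})$ we obtain
\begin{equation}\label{EqT}
\norm t^2\ge M(4-s),\qquad\norm{\nabla\gamma}^2\le8M=K^2/2.
\end{equation}
Let $H(\xi,\eta)$ be the Hessian form of $\Psi_d$. By the Courant--Fischer principle, it suffices to verify three facts in each region:
\begin{itemize}
\item $H$ has norm at most $25M$;
\item $H\ge\frac13\norm\cdot^2$ on some hyperplane;
\item $H\le-\norm\cdot^2$ on some line.
\end{itemize}
Outside the closure of ${\cal C}_d$ we have $H=Q$, and these facts are clear.

In the region $\gamma/2<K|y|<\gamma$ we have
\[H=\norm\xi^2-\eta^2-\big(\skalp{\nabla\gamma,\xi}-K\eta\,{\rm sgn\,}y\big)^2+\alpha\norm{\xi^\perp}^2,\qquad\alpha:=\frac{(\gamma-K|y|)(M-4)}{\norm x}\in[0,2M].\]
Its norm is at most $1+24M$, and $H(0,1)\le-1$. On the hyperplane where the bracket vanishes, \eqref{EqT} gives $\eta^2\le\frac12\norm\xi^2$. There, $H\ge\norm\xi^2-\eta^2\ge\frac13(\norm\xi^2+\eta^2)$.

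In the region $K|y|<\gamma/2$ we have
\[H=\norm\xi^2+(K^2-1)\eta^2-\tfrac12\skalp{\nabla\gamma,\xi}^2+\tfrac s2(M-4)\norm{\xi^\perp}^2.\]
Its norm is at most $16M$, and $H\ge\norm\cdot^2$ on the hyperplane $\skalp{\nabla\gamma,\xi}=0$. Take $\xi:=\hat x+(4-s)t/\norm t^2$, or $\xi:=\hat x$ if $s=4$. Then $\skalp{\nabla\gamma,\xi}=4$. By \eqref{EqT}, $\norm{\xi^\perp}^2\le(4-s)/M$ and $\norm\xi^2\le2$. Hence
\[H(\xi,0)\le2-8+\tfrac12s(4-s)\le-4\le-\norm\xi^2.\]

{\bf (iii)} By (ii) and Theorem \ref{ThDeg}(ii), $T:=\nabla\Psi_d$ is discrete and open. Being positively homogeneous, it vanishes only at $0$ and is proper. At the point $(d,15/(4K))$ we have $\gamma=4$ and $\nabla\gamma=4d$, so that
\[\nabla_x\Psi_d=d-\tfrac14\cdot4d=0.\]
The value of $T$ at this point therefore has the form $(0,\eta)$. But also $T(0,-\eta)=(0,\eta)$. By Theorem \ref{ThDeg}(i), the degree of $T$ has absolute value at least two.

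Since $T$ maps null sets to null sets, for almost every $p$ all preimages are points of differentiability with nonsingular Jacobian, and thus have local degree $\pm1$. Such a $p$ has at least two preimages. At most one of them lies outside ${\cal C}_d$, because $T$ agrees there with an injective linear map.
\end{proof}

Now we place many of these cones side by side. Let $\A_M$ be the set of symmetric matrices with one eigenvalue in $[-75M,-\frac19]$ and $n-1$ eigenvalues in $[\frac19,75M]$.

\begin{proposition}\label{PropMany}
Let $n\ge2$ and $M\ge900$. There is a semialgebraic $C^{1,1}$ function $\Phi$ on $\R^n$, positively homogeneous of degree two, with the following properties.
\begin{enumerate}
\item[(i)] All its Hessians belong to $\A_M$, and $\Phi=\frac12Q$ on the half-space $w_1\le0$.
\item[(ii)] For almost every $p$, the equation $\nabla\Phi(w)=p$ has at least $(\sqrt M/34)^{n-1}$ solutions with $w_1>0$.
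\end{enumerate}
\end{proposition}
\begin{proof}
Let $J$ be a maximal $17/\sqrt M$-separated subset of the disc
\[\{a=(1,a')\in\R^n\mv\norm{a'}\le\tfrac12\}.\]
The discs of radius $17/\sqrt M$ centered in $J$ cover it. Comparing volumes, we see that $J$ has at least $(\sqrt M/34)^{n-1}$ elements.

Write $a\in J$ as $(x_a,y_a)\in\R^{n-1}\times\R$ and put $d:=x_a/\norm{x_a}$. Let $L_a$ be the hyperbolic rotation in the plane spanned by $(d,0)$ and $(0,1)$ that preserves $Q$ and maps $(d,0)$ to $a/\sqrt{Q(a)}$. Since $|y_a|\le\frac12\norm{x_a}$, we have $\norm{L_a^{\pm1}}\le\sqrt3$.

The function $\Phi_a:=\Psi_d\circ L_a^{-1}$ equals $\frac12Q$ outside the cone $L_a{\cal C}_d$. By Lemma \ref{LemLens}(ii) and the Courant--Fischer principle, its Hessians lie in $\A_M$ almost everywhere.

We check that these cones are disjoint. By Lemma \ref{LemLens}(i) and $Q(a)\le\frac54$, the cone $L_a{\cal C}_d$ lies in the cone generated by $\B(a,\epsilon)$, where $\epsilon:=6/\sqrt M\le\frac15$. For $h=(h_1,h')$ with $\norm h\le\epsilon$,
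\[\Big\|\frac{a+h}{1+h_1}-a\Big\|=\frac{\norm{h'-h_1a'}}{1+h_1}\le\frac{\sqrt{5/4}\,\epsilon}{4/5}<\frac{8.5}{\sqrt M}.\]
Hence the cones lie in the half-space $w_1>0$, and their closures meet pairwise only at $0$.

Put
\[\Phi:=\tfrac12Q+\sum_{a\in J}\big(\Phi_a-\tfrac12Q\big).\]
Its Hessians lie in $\A_M$ almost everywhere. As $\Phi$ is piecewise smooth, every Hessian is a limit of Hessians of the pieces, and (i) follows. Assertion (ii) follows by applying Lemma \ref{LemLens}(iii) in each cone.
\end{proof}

The upper and lower estimates can now be combined.

\begin{theorem}\label{ThMain}
Let $n\ge2$ and $\rho>1$. The maximal multiplicity $N(n,\rho)$ under conditions (a), (b) and (c) has the following properties.
\begin{enumerate}
\item[(i)] $\big(\sqrt\rho/1000\big)^{n-1}\le N(n,\rho)\le\big(2000\sqrt\rho\big)^{n-1}$.
\item[(ii)] $N(2,\rho)=\lceil\pi/\theta_\rho\rceil-2$.
\item[(iii)] $N(n,\rho)=1$ for $\rho\le5/3$, and $N(n,\rho)\ge2^{\lfloor n/2\rfloor}$ for $\rho>5/3$.
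\end{enumerate}
For $\rho\ge10^6$, the lower bound in (i) is reached by a problem with $m=n$, quadratic $f$, linear $F$ and a semialgebraic convex $C^{1,1}$ function $g$, for which every form on the left-hand side of \eqref{EqR} has exactly one negative eigenvalue.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition \ref{PropRed} and Lemma \ref{LemSph}. For (i), note that $1/\sin\vartheta<1/\sin\theta_\rho\le\sqrt\rho$. For (ii), $\vartheta>\theta_\rho$ gives $\lfloor\pi/\vartheta\rfloor\le\lceil\pi/\theta_\rho\rceil-1$. For (iii), $\rho\le5/3$ means $\theta_\rho\ge\pi/3$.

We turn to the lower bounds. An unconstrained strongly convex quadratic problem shows that $N(n,\rho)\ge1$.

{\bf (i)} We may assume $\rho\ge10^6$. Take $\Phi$ from Proposition \ref{PropMany} with $M:=\rho/800$. By Theorem \ref{ThDeg}(ii), $(\nabla\Phi)^{-1}$ is $9$-Lipschitzian and has discrete values. Apply Lemma \ref{LemReal} with $r=75M$ and $\kappa=10$, so that $r\kappa<\rho$. By homogeneity, the solutions in Proposition \ref{PropMany}(ii) occur arbitrarily close to $0$. It remains to note that $\sqrt M/34\ge\sqrt\rho/1000$. The matrices of the forms in \eqref{EqR} are the limiting Hessians of $\Phi$, which lie in $\A_M$. This also proves the last assertion of the theorem.

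{\bf (ii)} Let $k:=\lceil\pi/\theta_\rho\rceil-1$. We may assume $k\ge3$. Since $\pi/k>\theta_\rho$, Example \ref{ExPolygon} satisfies $r\kappa_0<\rho$. By Lemma \ref{LemReal}, it yields a problem of multiplicity $k-1$.

{\bf (iii)} For $k=3$, Example \ref{ExPolygon} has $r=5/8$ and $\kappa_0=8/3$. Add $\lfloor n/2\rfloor$ copies of this function in separate pairs of variables, together with $\frac12x_n^2$ if $n$ is odd. The constants remain the same and the multiplicities multiply. Now apply Lemma \ref{LemReal}.
\end{proof}

In both situations treated in \cite[Theorems 4.3 and 4.8]{GO}, the quadratic bundle of $g$ and the derivatives of $f$ and $F$ decide whether $\SKKT$ has a single-valued Lipschitzian localization. In general they do not, even when the limiting coderivative is also known.

\begin{theorem}\label{ThTwins}
Let $n\ge2$ and $\rho\ge10^6$. There are a quadratic $f$, a linear $F$ and convex $C^{1,1}$ functions $g_1,g_2$ such that both resulting problems satisfy (a), (b) and (c) at $(\xb,\yba)=(0,0)$, and
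\[{\rm quad\,}g_1(0,0)={\rm quad\,}g_2(0,0),\qquad D^*(\partial g_1)(0,0)=D^*(\partial g_2)(0,0).\]
For $g_1$, the mapping $\SKKT$ has a single-valued Lipschitzian localization. For $g_2$, its multiplicity is at least $(\sqrt\rho/1000)^{n-1}$.
\end{theorem}
\begin{proof}
Let $M$ and $\Phi$ be as in the proof of Theorem \ref{ThMain}(i). The compact set $\A_M$ contains $A_0:=\nabla^2(\frac12Q)$. Any two of its elements are joined by a smooth path in $\A_M$, as one sees by diagonalizing them with rotations. Choose a sequence $A_j\in\A_M$ that accumulates at every point of $\A_M$. Choose also smooth paths $P_j:\R\to\A_M$ with $P_j=A_j$ on $(-\infty,-1]$ and $P_j=A_0$ on $[0,\infty)$.

The function
\[h_j(w):=\tfrac12\skalp{w,\big(P_j(\epsilon_j\log\norm w)-A_0\big)w}\]
is smooth and supported in $\B(0,1)$. The matrix $A_0+\nabla^2h_j(w)$ equals $A_j$ near $0$. It differs from $P_j(\epsilon_j\log\norm w)$ by $O(\epsilon_j)$, uniformly in $w$. We take $\epsilon_j>0$ so small that this difference is at most $1/(100j)$.

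With the first unit vector $e_1$, put
\[h(w):=\sum_{j\ge1}16^{-2j}h_j\big(16^j(w+4^{-j}e_1)\big),\qquad\Phi_1:=\tfrac12Q+h,\qquad\Phi_2:=\Phi+h.\]
The summands have disjoint supports in the half-space $w_1<0$, where $\Phi=\frac12Q$. Moreover $\nabla h(w)=o(\norm w)$ as $w\to0$. Thus both functions $\Phi_i$ are $C^{1,1}$, their Hessians are within $1/100$ of $\A_M$, and $\overline\nabla(\nabla\Phi_i)(0)=\A_M$.

By Theorem \ref{ThDeg}(ii), Lemma \ref{LemReal} applies to both functions with $r=76M$, $\kappa_0=10$, $\kappa=10.5$ and a common $\tau$. Here $r\kappa=798M<\rho$. The resulting functions $g_1,g_2$ have the same quadratic bundle.

Next we compare the coderivatives. As the neighborhood of $0$ shrinks, the bounds on the singular values of $\nabla^2\Phi_i$ tend to $\frac19$ and $75M$. We use Theorem \ref{ThDeg}(ii) and the coderivative formulas for the Lipschitz and regularity moduli \cite[Theorems 9.40 and 9.43]{RW}. They give
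\[\A_M\xi\subset D^*(\nabla\Phi_i)(0)(\xi)\subset\{\zeta\mv\tfrac19\norm\xi\le\norm\zeta\le75M\norm\xi\}.\]
Every $\zeta$ in the last set is the image of $\xi$ under a multiple $tR$ of a reflection $R$ in a hyperplane, with $t\in[\frac19,75M]$. Such a matrix belongs to $\A_M$. So both inclusions are equalities. By \eqref{EqData}, the coderivatives of $\partial g_1$ and $\partial g_2$ coincide.

Finally, $\nabla\Phi_1$ is differentiable at $0$ with the nonsingular Jacobian $A_0$. Its local degree is therefore $-1$, and the multiplicity is one by Theorem \ref{ThDeg}(i). Together with (a), this gives a single-valued Lipschitzian localization. Since $\Phi_2=\Phi$ for $w_1>0$, the second problem retains all solutions found in Proposition \ref{PropMany}(ii).
\end{proof}

\section{Conclusion}
We have examined how the uniqueness theorem of Gfrerer and Outrata changes when its second-order hypothesis is relaxed to \eqref{EqR}. For locally finite-valued KKT-mappings with the Aubin property, the outcome is as follows.
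\begin{enumerate}
\item[(i)] The maximal number of nearby KKT-points for $r\kappa<\rho$ has the order $\rho^{(n-1)/2}$, independently of $m$. One negative eigenvalue in each second-order form is enough to reach this order.
\item[(ii)] Uniqueness persists for $r\kappa<5/3$, and this constant cannot be increased.
\item[(iii)] The quadratic bundle and the limiting coderivative do not determine the number of nearby KKT-points.
\end{enumerate}
All our upper bounds use local finiteness. We do not know whether it follows from the Aubin property for every convex function $g$.

\end{document}
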